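# The Exact Asymptotic Risk of Sharing Gaussian Fisher Information under Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot federated estimation asks each site to report the uncertainty of its local estimate. Heo et al. (2026) do this by releasing noisy copies of the maximum likelihood estimate, with noise shaped by the inverse Fisher information. We determine how far this idea can be improved in high dimension.

A site holds $n$ independent records from $\mathcal N(0,\Sigma)$ on $\mathbb R^p$. Its message must satisfy $\delta$-approximate $\rho$-zero-concentrated differential privacy under addition or removal of a record, where $\rho$ is fixed and $e^{-p^{1/20}}\le\delta\le1/p$. Let $p\to\infty$ with $4\rho n^2/p^3\to\kappa\in(0,\infty)$, and let the bound on the condition number of $\Sigma$ diverge at any rate. We prove that the minimax risk for $\Sigma^{-1}$, and for $\Sigma$, in normalized squared relative Frobenius loss converges to
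$$R(\kappa)=\begin{cases}1-\tfrac12(3\kappa/2)^{1/3},&\kappa\le 2/3,\\ (\kappa+4/3)^{-1},&\kappa\ge2/3.\end{cases}$$
Among affine-equivariant mechanisms the limit is $(1+\kappa)^{-1}$, and suitably calibrated noisy copies attain it. Noisy copies are therefore the best equivariant mechanism, yet are suboptimal for every $\kappa$. The optimum is attained in polynomial time by releasing copies from nested submodels.

## 1 INTRODUCTION

Local estimates of a common parameter are best combined with weights given by their Fisher information. If each site sends only one message, that message has to describe a $p\times p$ matrix as well as a $p$-dimensional estimate. The matrix may be ill-conditioned, so the description should be accurate in relative terms.

Heo et al. (2026) propose that a site with maximum likelihood estimate (MLE) $\widehat{\boldsymbol\theta}$ and empirical Fisher information $F$ release $K$ draws from $\mathcal N(\widehat{\boldsymbol\theta},\psi F^{-1})$. The spread of the draws carries $F^{-1}$ to the central site. They argue that this is especially advantageous for high-dimensional parameters, although their theory keeps $p$ fixed. Two questions remain. How many copies can a site afford as $p$ grows, and is there a better way to spend the same privacy budget?

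We answer both for the linear model with centered Gaussian covariates and unit noise variance, in which the Fisher information per record is the covariate covariance $\Sigma$. We use approximate concentrated privacy with parameter $\rho$, relative Frobenius loss, and the critical regime $4\rho n^2/p^3\to\kappa\in(0,\infty)$. The precise conditions are Assumptions 1 and 2.

**Our first contribution** is an exact calibration of noisy copies. After a filtering step, a site can release $(\kappa-o(1))p$ copies, which gives limiting risk $1/(1+\kappa)$. No affine-equivariant mechanism does better.

**Our second contribution** is a mechanism that does better by giving up equivariance. It releases two copies from each of a sequence of nested submodels, and spends any remaining budget on full copies. For $\kappa\ge2/3$, the gain equals that from $p/3$ extra copies released at no privacy cost. As $\kappa\downarrow0$, its improvement over the trivial risk $1$ is of order $\kappa^{1/3}$, against order $\kappa$ for plain copies.

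**Our third contribution** is a lower bound for all private mechanisms that matches the nested mechanism, including the constant, at every $\kappa$. It holds as soon as the permitted condition number tends to infinity, however slowly.

### 1.1 Related Works

Releasing draws whose covariance depends on the data is the Gaussian sampling mechanism of Alabi et al. (2023). Brown et al. (2023) combine it with a stable covariance estimator, and obtain small relative spectral error from about $p^{3/2}/\epsilon$ records, up to logarithmic factors. Duchi et al. (2023) give a related stable estimator. Our filter borrows the largest good subset and the ladder of thresholds from Brown et al., within the propose-test-release scheme of Dwork and Lei (2009). We add a soft reweighting that reduces the constant-factor loss in sensitivity to $1+o(1)$.

The closest lower bounds are those of Kamath et al. (2022), Narayanan (2023), and Portella and Harvey (2024). The last shows that Frobenius error $\alpha$ requires $n=\Omega(p^2/(\epsilon\alpha))$ for $2^{-p}\le\alpha\le\sqrt p/15$. In our normalization, this gives the order of the risk when the risk is at most $1/225$. To our knowledge, neither the constant nor the shape of the risk curve was known. Private sampling from unknown Gaussians is studied by Zare Moayedi et al. (2026) and used for lower bounds by Gaucher et al. (2026).

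Our lower bound follows the pattern of the score attack (Cai et al., 2023) and of the van Trees inequality (Gill and Levit, 1995), which Auddy et al. (2026) apply to federated privacy. Dong et al. (2021) use a Cramér–Rao argument to show that Gaussian noise is optimal for additive perturbation. Three further ingredients are classical:

- James and Stein (1961) improved on the sample covariance by passing from the linear group to the triangular group. Their gain vanishes when $p/n\to0$, whereas under privacy the gain persists at $n\asymp p^{3/2}$.
- Sums of outer products of nested Gaussian vectors follow Riesz–Wishart laws (Graczyk and Ishi, 2014).
- Our final optimization is a water-filling problem of the type solved by Pinsker (1980).

## 2 METHOD

### 2.1 Nested Noisy Copies

A dataset $D$ is a finite list of records in $\mathbb R^p$. The dimension $p$ and the nominal sample size $n$ are public. The target $T$ is either $\Sigma^{-1}$, the rescaled asymptotic covariance of the MLE, or $\Sigma$ itself. A symmetric estimate $\widehat T$ incurs the loss
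$$\ell(\widehat T,\Sigma)=\frac1p\,\big\|T^{-1/2}\widehat T\,T^{-1/2}-I\big\|_{\rm F}^2. \tag{1}$$
The estimate $0$ has loss $1$. For $T=\Sigma$, this is the normalized Mahalanobis loss used in private covariance estimation. For $T=\Sigma^{-1}$, it has a direct meaning in regression. If a pilot estimate has independent error $\mathcal N(0,\Sigma^{-1})$, then (1) is the fraction of its expected prediction error that remains after a Newton step using $\widehat T$ as the inverse Hessian.

For $F\succ0$, let $L_F$ be its lower triangular Cholesky factor. For $J\subset[p]$, let $P_J$ be the coordinate projection. With $\xi\sim\mathcal N(0,I_p)$, a *copy of length $j$* is
$$g=\begin{cases}n^{1/2}L_F^{-\top}P_J\,\xi,\quad J=\{1,\dots,j\},&\text{if }T=\Sigma^{-1},\\ n^{-1/2}L_FP_J\,\xi,\quad J=\{p-j+1,\dots,p\},&\text{if }T=\Sigma.\end{cases} \tag{2}$$
In both cases $g$ is supported on $J$. In the first case its covariance there is $n(F_{JJ})^{-1}$, which is $n$ times the covariance of the least squares fit on the first $j$ covariates. For $j=p$ this is the noise of Heo et al., up to scale.

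The site releases $K_j$ independent copies of each length $j$, and the receiver forms $\widehat T=c\sum gg^\top$. For a design parameter $\kappa_0>0$, we consider two designs.

**Plain design.** Take $K_p=\lfloor\kappa_0p\rfloor$, all other $K_j=0$, and $c=1/(K_p+p+1)$.

**Nested design.** Let $\lambda=\lambda(\kappa_0)$, where
$$\lambda(\kappa)=\begin{cases}(2/(3\kappa))^{1/3},&\kappa\le2/3,\\ 2/(\kappa+4/3),&\kappa\ge2/3.\end{cases} \tag{3}$$
Take $K_j=2$ for $j\le\min(p,p/\lambda)$ and $K_j=0$ otherwise. Then add $\lfloor 2p(1-\lambda)_+/\lambda\rfloor$ to $K_p$, and take $c=\lambda/(2p)$.

Both designs satisfy
$$\sum_jK_j=O(p),\qquad \sum_jK_jj^2=(\kappa_0+o(1))p^3. \tag{4}$$
A typical record has leverage $j/n$ in a submodel of size $j$, so a copy of length $j$ costs about $j^2/(4n^2)$ of the budget $\rho$. It contributes about $cj$ to the trace of the whitened estimate. Short copies thus give more signal per unit of privacy, but they cover the coordinates unevenly. The nested design balances these effects.

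### 2.2 Filtering Influential Records

Privacy must hold for all datasets, so we downweight records with atypical leverage. Set
$$\eta=p/n,\qquad t=\lceil p^{1/8}\rceil,\qquad\gamma=p^{-1/10},\qquad\zeta=20t\eta,\qquad\epsilon_0=p^{-1/16}.$$
Let $\mathcal J$ consist of all initial and final segments of $[p]$, including $\emptyset$ and $[p]$. For the plain design, take $\mathcal J=\{\emptyset,[p]\}$ instead. Define
$$h_J(x;F)=\|P_JL_F^{-1}x\|^2,\qquad h=h_{[p]},\qquad N(x;F)=1+\max_{J\in\mathcal J}\frac{n\,h_J(x;F)-|J|}{p}.$$
Note that $N\ge1$ and $h\le\eta N$.

For a set $I$ of records, write $F_I=\sum_{x\in I}xx^\top$. Call $I$ *regular* if $F_I\succ0$ and $h(x;F_I)\le4\eta$ for all $x\in I$. Leverages decrease when records are added. Hence repeatedly deleting a record of leverage above $4\eta$ finds the largest regular subset of $D$, if one exists.

Call $D$ *admissible* if this subset $I$ exists and omits at most $t$ records, and then put $G=F_I$. The score is $s(D)=t$ for inadmissible $D$, and otherwise
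$$s(D)=\min\Big\{t,\ \min_{r=0,1,\dots}\big(r+\#\{x\in D:\log N(x;G)>\gamma+r\zeta\}\big)\Big\}.$$

> **Algorithm 1: Filtered copies**
>
> **Input:** $D$, $n$, and a design $(K_{1:p},c)$.
>
> 1. Compute $s(D)$ and draw a Laplace variable $Z$ with scale $2/\epsilon_0$.
> 2. If $s(D)=t$ or $s(D)+Z>t/2$, release $\perp$. The receiver sets $\widehat T=0$.
> 3. Otherwise set $w(x)=\min\{1,(3-\gamma^{-1}\log N(x;G))_+\}$ and $F=\sum_{x\in D}w(x)xx^\top$.
> 4. Release $K_j$ copies (2) of each length $j$. The receiver sets $\widehat T=c\sum gg^\top$.

The algorithm uses polynomially many real arithmetic operations.

## 3 THEORETICAL PROPERTIES

### 3.1 Differential Privacy of the Copies

As in Heo et al., two datasets are neighbors if one is obtained by adding a record to the other. Write $\mathrm{Ren}_\alpha$ for the Rényi divergence of order $\alpha$.

**Definition 1** (Approximate zCDP, Bun and Steinke (2016)). *A mechanism is $(\rho,\delta)$-private if the following holds for the output laws $P,Q$ on any two neighbors. There are probability laws $P_0,Q_0$ with $P\ge(1-\delta)P_0$ and $Q\ge(1-\delta)Q_0$ such that*
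$$\max\{\mathrm{Ren}_\alpha(P_0\|Q_0),\ \mathrm{Ren}_\alpha(Q_0\|P_0)\}\le\rho\alpha\quad\text{for all }\alpha>1.$$

**Assumption 1.** *The budget $\rho>0$ is fixed, $p\to\infty$, $4\rho n^2/p^3\to\kappa\in(0,\infty)$, and $e^{-p^{1/20}}\le\delta\le1/p$.*

This includes the choice $\delta=1/n$ made by Heo et al. The next lemma says that, after filtering, any one record has at most the influence of a typical Gaussian record, to leading order.

**Lemma 1** (Sharp stability). *Under Assumption 1, for large $p$, neighbors $D,D'$ satisfy $|s(D)-s(D')|\le2$. Suppose $D'=D\cup\{x_0\}$ and both scores are below $t$. Then the matrices $F,F'$ of Step 3 are positive definite, and $H=L_F^{-1}(F'-F)L_F^{-\top}$ satisfies*
$$\|H_{JJ}\|_{\rm F}\le(|J|+7\gamma p)/n\qquad\text{for all }J\in\mathcal J.$$

**Theorem 1.** *Suppose Assumption 1 holds and fix $\kappa_0<\kappa$. For large $p$, Algorithm 1 is $(\rho,\delta)$-private with either design and either target.*

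No distributional assumption is needed here. The proofs are in Appendices A and B.

### 3.2 Asymptotic Properties

**Assumption 2.** *The dataset consists of $n$ independent records from $\mathcal N(0,\Sigma)$. The matrix $\Sigma$ lies in the class $\mathcal S_p$ of positive definite matrices with condition number at most $\Lambda_p$, where $\Lambda_p\to\infty$. The value $\Lambda_p=\infty$ is allowed.*

Recall $R(\kappa)$ from the abstract.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and fix $\kappa_0>0$. For either target, the risk $\mathbb E\,\ell(\widehat T,\Sigma)$ of Algorithm 1 converges, uniformly over $\Sigma\succ0$, to $1/(1+\kappa_0)$ with the plain design and to $R(\kappa_0)$ with the nested design.*

Call a mechanism *affine-equivariant* if, for every invertible matrix $\Phi$, mapping each record $x$ to $\Phi x$ transforms the law of $\widehat T$ as it transforms the target. That is, $\widehat T\mapsto\Phi^{-\top}\widehat T\Phi^{-1}$ for $T=\Sigma^{-1}$, and $\widehat T\mapsto\Phi\widehat T\Phi^\top$ for $T=\Sigma$. Algorithm 1 with the plain design has this property.

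**Theorem 3** (Exact minimax risk). *Suppose Assumptions 1 and 2 hold, and let $T=\Sigma^{-1}$ or $T=\Sigma$.*

*(i) With the infimum over all $(\rho,\delta)$-private mechanisms,*
$$\lim_{p\to\infty}\ \inf_{\widehat T}\ \sup_{\Sigma\in\mathcal S_p}\mathbb E\,\ell(\widehat T,\Sigma)=R(\kappa).$$

*(ii) With the infimum restricted to affine-equivariant $(\rho,\delta)$-private mechanisms, the limit is $1/(1+\kappa)$.*

**Remark 1.** *We have $R(\kappa)<1/(1+\kappa)$ for every $\kappa>0$. For $\kappa\ge2/3$, $R(\kappa)$ is the limiting risk of $(\kappa+\frac13)p$ plain copies. For $\kappa<2/3$, the optimal design releases no full copy. It describes only a fraction $(3\kappa/2)^{1/3}$ of the coordinates.*

**Remark 2.** *The lower bounds apply to any private message computed from regression records $(x,y)$, followed by any decoding. Set the regression coefficient to zero, so that the responses are independent of the covariates. The proof in Appendix B.3 then goes through with each $y$ carried along with its record.*

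**Remark 3.** *Every $(\epsilon,\delta)$-differentially private mechanism is $(\epsilon^2/2,\delta)$-private in the sense of Definition 1 (Bun and Steinke, 2016). The lower bounds therefore cover that class with $\rho=\epsilon^2/2$. We do not claim that the constant is sharp for a single prescribed pair $(\epsilon,\delta)$.*

## 4 NUMERICAL COMPARISON

Table 1 evaluates the limits in Theorem 3. It contains no simulations. At a fixed $\rho$ and $p$, the sample size is proportional to $\sqrt\kappa$.

**Table 1:** The value of $\kappa$ needed to reach a given limiting risk.

| Limiting risk | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| Plain copies (best equivariant) | 9 | 3 | 1 | 1/3 | 1/9 |
| Nested copies (minimax) | 26/3 | 8/3 | 2/3 | 1/12 | 2/375 |
| Ratio of sample sizes | 1.02 | 1.06 | 1.22 | 2.00 | 4.56 |

Plain copies are close to optimal when data are plentiful. Their excess sample size grows without bound as the target risk approaches $1$.

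## 5 CONCLUSION

For Gaussian covariates and $n\asymp p^{3/2}$, we have found the exact asymptotic risk of sharing Fisher information under approximate concentrated privacy. Noisy copies are optimal within the affine-equivariant class, and nested copies are optimal overall.

The results concern the matrix part of the message, in a loss that averages over directions. They do not give the minimax risk of the final federated estimate of $\boldsymbol\theta$, and they do not bear on the fixed-dimension efficiency theorems of Heo et al. The optimal estimate is biased and depends on the order of the coordinates, so it would need correction before use in confidence intervals.

# Supplementary Materials

Throughout, $p$ is large and $\|\cdot\|$ is the Euclidean or spectral norm. Assumption 1 gives $\eta\asymp p^{-1/2}$, so $t\zeta\le\gamma^2$.

## A Stability of the Filter

Write $F\approx F'$ if $e^{-\zeta/2}F\preceq F'\preceq e^{\zeta/2}F$. We first show that
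$$F\approx F'\quad\Longrightarrow\quad|\log N(x;F)-\log N(x;F')|\le\zeta\quad\text{for all }x. \tag{5}$$
For an initial segment, $h_J(x;F)=x_J^\top(F_{JJ})^{-1}x_J$, which changes by a factor within $e^{\pm\zeta/2}$. For a final segment, $h_J$ is a difference of two such quantities. So every $h_J$ changes by at most $2(e^{\zeta/2}-1)h(x;F)\le(e^\zeta-1)\eta N(x;F)$. This gives $N(x;F')\le e^\zeta N(x;F)$, and (5) follows by symmetry.

We also use the fact that $xx^\top\preceq h(x;F)\,F$.

*Proof of Lemma 1.* **Step 1: admissible neighbors have $G\approx G'$.** Let $I,I'$ be their largest regular subsets. The intersection omits at most $t+1\le2t$ records from each. Hence $(1-8t\eta)G\preceq F_{I\cap I'}\preceq G$, and likewise for $G'$.

**Step 2: the score.** By symmetry, it suffices to prove $s(D')\le s(D)+2$ when $s(D)<t$. Let $r$ attain the minimum defining $s(D)$. Let $I_0$ be the set of records common to $D$ and $D'$ with $\log N(x;G)\le\gamma+r\zeta$. It omits at most $t$ records from either dataset, so
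$$F_{I_0}\succeq F_{I_0\cap I}\succeq(1-4t\eta)G.$$
Its members have $h(x;G)\le\eta e^{2\gamma}\le2\eta$. Thus $I_0$ is regular and $D'$ is admissible. By Step 1 and (5), the count for $D'$ at level $r+1$ exceeds the count for $D$ at level $r$ by at most one.

**Step 3: $F\approx G$ when $s(D)<t$.** Since $\gamma+r\zeta\le2\gamma-\zeta$, fewer than $t$ records have $\log N(x;G)>2\gamma-\zeta$. Call these records exceptional. All others have weight $1$. Any record of positive weight has $h(x;G)\le\eta e^{3\gamma}\le2\eta$, and at most $t$ records lie outside $I$. Therefore
$$(1-4t\eta)G\preceq F\preceq(1+2t\eta)G.$$

**Step 4: the matrix $H$.** We have
$$F'-F=w'(x_0)x_0x_0^\top+\sum_{x\in D}(w'(x)-w(x))xx^\top.$$
By (5), only exceptional records contribute to the sum, and each has $|w'(x)-w(x)|\le\zeta/\gamma$. Every record with a nonzero coefficient, including $x_0$, has $\log N(x;G)\le3\gamma$ or $\log N(x;G')\le3\gamma$. Since $F\approx G\approx G'$, such a record has $\log N(x;F)\le3\gamma+2\zeta\le4\gamma$. In particular $h(x;F)\le2\eta$. It follows that
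$$\|H_{JJ}\|_{\rm F}\le\frac{|J|+(e^{4\gamma}-1)p}{n}+t\cdot\frac\zeta\gamma\cdot2\eta\le\frac{|J|+7\gamma p}{n}.\qquad\square$$

## B Proofs

### B.1 Differential Privacy

*Proof of Theorem 1.* Suppose first that one of the two scores equals $t$. Both are then at least $t-2$. Each run releases $\perp$ except with probability at most $e^{-\epsilon_0(t/2-2)/2}\le\delta$, and we take $P_0=Q_0$ to be the point mass at $\perp$.

Now suppose both scores are below $t$. Lemma 1 with $J=[p]$ gives $\|H\|_{\rm F}\le2\eta$. Consider a copy supported on $J$, and change variables on $\mathbb R^J$ so that its covariance under $F$ is the identity. Its covariance under $F'$ becomes
$$I+\Delta_J=\begin{cases}(I+H_{JJ})^{-1},&T=\Sigma^{-1},\\ I+H_{JJ}-H_{JJ^c}(I+H_{J^cJ^c})^{-1}H_{J^cJ},&T=\Sigma.\end{cases}$$
In both cases,
$$\|\Delta_J\|_{\rm F}\le\|H_{JJ}\|_{\rm F}+2\|H\|_{\rm F}^2\le(|J|+8\gamma p)/n.$$

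For $\alpha>1$ and $\alpha|d|\le1/4$,
$$\mathrm{Ren}_\alpha\big(\mathcal N(0,1+d)\,\|\,\mathcal N(0,1)\big)=-\frac{\log(1+d)}2-\frac{\log(1-(\alpha-1)d)}{2(\alpha-1)}=\frac{\alpha d^2}4\big(1+O(\alpha|d|)\big).$$
The same expansion holds in the reverse direction. Let $\omega=p^{1/4}$, and sum over the eigenvalues of $\Delta_J$ and over the copies. By (4), uniformly for $1<\alpha\le\omega$, the divergence between the two sets of copies is at most
$$(1+o(1))\frac{\alpha}{4n^2}\sum_jK_j(j+8\gamma p)^2=\alpha\Big(\frac{\rho\kappa_0}{\kappa}+o(1)\Big).$$
The test in Step 2 is $\epsilon_0$-differentially private on these datasets, so it adds at most $\epsilon_0=o(1)$. Thus, for a fixed $\rho_1\in(0,\rho)$, the output laws $P,Q$ have both divergences at most $\rho_1\alpha$ for $1<\alpha\le\omega$.

It remains to treat large orders. Let $\mathcal B=\{|\log(dP/dQ)|\le\rho_1\omega\}$. Markov's inequality at order $\omega/2$ gives
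$$P\big(\log(dP/dQ)>\rho_1\omega\big)\le e^{-\rho_1(\omega/2-1)\omega/2}.$$
The $Q$-probability of this event is smaller still. By symmetry, $P(\mathcal B^c)$ and $Q(\mathcal B^c)$ are at most $\delta_1=e^{-\Omega(\sqrt p)}\le\delta$.

Let $P_0,Q_0$ be the laws conditioned on $\mathcal B$. Fix $\beta>0$ with $(1+\beta)\rho_1<\rho$. In either direction, their divergence is bounded as follows.

- For $\alpha\ge\omega$, it is at most the maximal log-likelihood ratio, which is at most $\rho_1\omega+2\delta_1$.
- For $1+\beta\le\alpha\le\omega$, it is at most $\rho_1\alpha-\frac{\alpha}{\alpha-1}\log(1-\delta_1)\le\alpha(\rho_1+2\delta_1/\beta)$.
- For $\alpha<1+\beta$, it is at most $(1+\beta)(\rho_1+2\delta_1/\beta)$, by monotonicity in $\alpha$.

Each bound is at most $\rho\alpha$. $\square$

### B.2 Risk of the Copies

Write $\Sigma=LL^\top$ with $L$ lower triangular, and let
$$A=L^\top\widehat TL\quad(T=\Sigma^{-1}),\qquad A=L^{-1}\widehat TL^{-\top}\quad(T=\Sigma). \tag{6}$$
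Then $\ell(\widehat T,\Sigma)=\|A-I\|_{\rm F}^2/p$.

*Proof of Theorem 2.* Mapping each record to $L^{-1}x$ preserves all $h_J$ and maps $L_F$ to $L^{-1}L_F$. So the law of $A$ does not depend on $\Sigma$, and we take $\Sigma=I$.

The vectors $L_{F_D}^{-1}x$, $x\in D$, are the rows of a uniformly distributed $n\times p$ matrix with orthonormal columns. Hence $h_J(x;F_D)\sim\mathrm{Beta}(|J|/2,(n-|J|)/2)$ for nonempty $J$. Let $\mathcal E$ be the event that

- $N(x;F_D)\le1+\gamma$ for all records,
- $\|F_D/n-I\|\le\gamma$, and
- $Z\le t/2$.

Chi-squared tail bounds, the Gaussian singular value bound and the Laplace tail show that $\mathbb P(\mathcal E^c)$ is smaller than every power of $1/p$. On $\mathcal E$, the whole dataset is regular, $s(D)=0$, the test passes, and $F=F_D$.

Let $W=c\sum P_J\xi\xi^\top P_J$, summed over the copies. It is independent of the data. Whenever the test passes, $A=\Psi^\top W\Psi$, where $\Psi=n^{1/2}L_F^{-1}$ or $\Psi=n^{-1/2}L_F^\top$ according to the target. On $\mathcal E$, the singular values of $\Psi$ are $1+O(\gamma)$, so its polar decomposition gives
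$$\big|\,\|A-I\|_{\rm F}-\|W-I\|_{\rm F}\big|=O(\gamma)\|W\|_{\rm F}.$$

The event $\mathcal E^c$ contributes $o(1)$ to the risk, by Cauchy–Schwarz, once we know that the loss has a polynomially bounded second moment. To check this, fix $t$ disjoint groups of $2p+10$ records. When the test passes, some group has all weights equal to $1$, so $F$ dominates its Gram matrix. Also $F\preceq F_D$. The diagonal entries of the inverse Gram matrix of a group are distributed as $1/\chi^2_{p+11}$. Thus, on passing, $\|F\|$ and $\|F^{-1}\|$ have polynomially bounded fourth moments, as does $\|W\|_{\rm F}$.

Finally, with $m_i=\sum_{j\ge i}K_j$,
$$\mathbb E\|W-I\|_{\rm F}^2=\sum_{i=1}^p(1-cm_i)^2+c^2\sum_jK_j(j^2+j).$$
For the plain design, this equals $p(p+1)/(K_p+p+1)$, which gives the limit $1/(1+\kappa_0)$. For the nested design, $cm_i=(1-\lambda i/p)_++O(1/p)$. By (4), the limiting risk is
$$\int_0^1\min(\lambda x,1)^2\,dx+\frac{\lambda^2\kappa_0}4=\begin{cases}\lambda/2,&\lambda\le1,\\1-1/(2\lambda),&\lambda\ge1,\end{cases}$$
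where we used (3). This is $R(\kappa_0)$. $\square$

### B.3 The Lower Bound

We differentiate with respect to the Cholesky factor. For $i>j$, let $E_{ij}=e_ie_j^\top$, and let $\partial_{ij}$ denote the derivative at $u=0$ along $L\mapsto L(I+uE_{ij})$. The first step is a prior that carries little information in these directions.

Fix an integer $k\ge2$. Split $[p]$ into $k$ consecutive blocks of size at most $b=\lceil p/k\rceil$, and set
$$L=US,\qquad S=\mathrm{diag}(k^{-1}S_1,\dots,k^{-k}S_k).$$
Here $U$ is block lower triangular with identity diagonal blocks, and its free entries are $\mathcal N(0,1/(100p))$. Each $S_a$ is unit lower triangular, with free entries $\mathcal N(0,1/(100b))$. All free entries are independent, and $\pi$ denotes their joint density.

**Lemma 2** (A nearly invariant prior). *Each flow $L\mapsto L(I+uE_{ij})$ preserves Lebesgue measure on the free entries, and*
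$$\sum_{i>j}\mathbb E(\partial_{ij}\log\pi)^2\le300\,p^3/k^2.$$
*With probability at least $1-(k+1)e^{-4b}$, the condition number of $LL^\top$ is at most $81k^{2k}$.*

*Proof.* Suppose $i$ and $j$ lie in the same block $a$. The flow adds a multiple of column $i$ of $S_a$ to column $j$, which is a shear. Its score is $-100b\sum_{l\ge i}(S_a)_{li}(S_a)_{lj}$, with second moment $100b\,\mathbb E\|S_ae_i\|^2\le101b$. There are at most $pb/2$ such pairs.

Suppose instead that $i$ lies in block $a$ and $j$ in block $a'<a$. The flow fixes $S$ and sends $U$ to
$$U(I+uSE_{ij}S^{-1})=U+u\,k^{a'-a}(Ud)r^\top.$$
Here $d=S_ae_i$ is supported on block $a$, and $r^\top=e_j^\top S_{a'}^{-1}$ is supported on block $a'$. This is again a shear, and its score is $-100p\,k^{a'-a}(Ud)^\top(Ur)$.

The vector $Ud$ is supported on blocks $a,\dots,k$. Given $S$, the entries of $Ur$ in those blocks are independent $\mathcal N(0,\|r\|^2/(100p))$ variables, independent of $Ud$. So the second moment of the score is at most
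$$100p\,k^{-2}\cdot1.01\,\mathbb E\|d\|^2\,\mathbb E\|r\|^2.$$
We have $\mathbb E\|d\|^2\le1.01$. The rows of $S_{a'}^{-1}$ satisfy $r_j=e_j-\sum_{l<j}(S_{a'})_{jl}r_l$, so induction gives $\mathbb E\|r\|^2\le(1+1/(100b))^b\le1.02$. Each of these at most $p^2/2$ pairs thus contributes at most $105p/k^2$. Since $b\le2p/k$, the two cases sum to at most $300p^3/k^2$.

By Jensen's inequality, setting some entries of a centered Gaussian matrix to zero does not increase its expected norm. Hence $\mathbb E\|U-I\|\le1/5$ and $\mathbb E\|S_a-I\|\le1/5$. By Gaussian concentration, all these norms are at most $1/2$ with the stated probability. The condition number of $L$ is then at most $9k^{k-1}$. $\square$

Now fix a sequence of $(\rho,\delta)$-private mechanisms. We may assume that their maximal risks $r_p$ over $\mathcal S_p$ are at most $2$. Draw $L$ from the prior, draw records $x_l=Lz_l$ with $z_l\sim\mathcal N(0,I)$, and run the mechanism.

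We replace the matrix $A$ of (6) by a bounded version. With $\tau=p^{1/4}$ and $\iota=\sqrt{-1}$, put
$$Y=(I-\iota A/\tau)^{-1},\qquad\Gamma=AY,\qquad B=\mathrm{Re}\,\Gamma=A(I+A^2/\tau^2)^{-1}.$$
Then $Y=I+\iota\Gamma/\tau$, $\|\Gamma\|\le\tau$, $\|B\|\le\tau/2$, and $\|\Gamma\|_{\rm F}\le\|A\|_{\rm F}$.

The function $f(a)=a/(1+a^2/\tau^2)$ satisfies $(f(a)-1)^2\le(a-1)^2+16/\tau^2$. Indeed, outside $[0,2]$ it does not move $a$ further from $1$. On $[0,2]$ it stays in $[0,2]$ and moves $a$ by at most $8/\tau^2$.

Since $\Lambda_p\to\infty$, Lemma 2 shows that $\Sigma\in\mathcal S_p$ except with exponentially small probability. On that exceptional event we use the bounds on $\|B\|$ and $\|\Gamma\|$. Writing $\sigma^2=\sum_{i>j}\mathbb EB_{ij}^2$, we obtain
$$\sum_i\mathbb E(1-B_{ii})^2+2\sigma^2\le pr_p+o(p),\qquad\mathbb E\|\Gamma\|_{\rm F}^2=O(p). \tag{7}$$
In particular, $\sigma^2\le2p$.

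The next lemma says that a private estimate can have large diagonal entries only if it also has large off-diagonal errors.

**Lemma 3.** *Fix $\lambda>0$ and let $1\ge v_1\ge\dots\ge v_p\ge0$ be deterministic. For $T=\Sigma^{-1}$,*
$$\frac{2\lambda}p\sum_{i=1}^p(i-1)v_i\,\mathbb EB_{ii}\le2\sigma^2+\frac{\lambda^2\kappa}4\,p+\frac{50\lambda}{k}\,p+o(p). \tag{8}$$
*For $T=\Sigma$, the same holds with $B_{ii}$ replaced by $B_{p+1-i,\,p+1-i}$.*

*Proof.* Consider first $T=\Sigma^{-1}$. Let $V$ be symmetric with zero diagonal and $V_{ij}=v_iB_{ij}$ for $i>j$. With $v_{p+1}=0$, it is the off-diagonal part of $\sum_j(v_j-v_{j+1})P_{[j]}BP_{[j]}$. Hence $\|V\|\le\tau$ and $\sum_{i>j}\mathbb EV_{ij}^2\le\sigma^2$.

**Step 1: the divergence.** With $\widehat T$ held fixed, $\partial_{ij}A=E_{ji}A+AE_{ij}$. Therefore
$$\partial_{ij}\Gamma=Y(\partial_{ij}A)Y=YE_{ji}\Gamma+\Gamma E_{ij}Y.$$
The $(i,j)$ entry is
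$$\partial_{ij}\Gamma_{ij}=Y_{ij}\Gamma_{ij}+\Gamma_{ii}Y_{jj}=\Gamma_{ii}+\frac\iota\tau\big(\Gamma_{ij}^2+\Gamma_{ii}\Gamma_{jj}\big). \tag{9}$$
Over $i>j$, the absolute values of the last terms sum to at most $p\|\Gamma\|_{\rm F}^2/\tau$. Taking real parts and using (7),
$$\sum_{i>j}\mathbb E\,\partial_{ij}V_{ij}=\sum_i(i-1)v_i\,\mathbb EB_{ii}+o(p^2). \tag{10}$$

**Step 2: integration by parts.** The flows preserve $\det L$. With the records held fixed, $\partial_{ij}$ of the log-likelihood is $\sum_lz_{li}z_{lj}$. The conditional law of $\widehat T$ given the records does not depend on $L$.

Both $V_{ij}$ and $\partial_{ij}V_{ij}$ are bounded, and the scores are integrable. Since the flow preserves Lebesgue measure, the derivative along it of $V_{ij}$ times the joint density integrates to zero. Put $X_l=-\frac12z_l^\top Vz_l$. Summing over $i>j$, and applying Cauchy–Schwarz with Lemma 2, gives
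$$\sum_{i>j}\mathbb E\,\partial_{ij}V_{ij}=\sum_{l=1}^n\mathbb EX_l-\sum_{i>j}\mathbb E[V_{ij}\,\partial_{ij}\log\pi]\le\sum_{l=1}^n\mathbb EX_l+\frac{25p^2}{k}. \tag{11}$$

**Step 3: privacy.** Let $\vartheta=2p/(\lambda n)$, so that $\vartheta\tau\to0$. Define $\phi(V)=\log\mathbb E_z\exp(-\vartheta z^\top Vz/2)$ for a fresh $z\sim\mathcal N(0,I)$. Since $\operatorname{tr}V=0$,
$$0\le\phi(V)=-\tfrac12\log\det(I+\vartheta V)\le\frac{\vartheta^2\sum_{i>j}V_{ij}^2}{2(1-\vartheta\tau)}. \tag{12}$$

Fix $L$, the records, and an index $l$. Let $P$ be the output law on the full dataset, and $Q$ the output law after removing $x_l$. Regard $\varphi=\vartheta X_l-\phi(V)$ as a bounded function of the output. It is at most $\vartheta\tau\|z_l\|^2/2$.

Letting $\alpha\downarrow1$ in Definition 1 gives $\mathrm{KL}(P_0\|Q_0)\le\rho$. The Donsker–Varadhan inequality and $Q_0\le Q/(1-\delta)$ then yield
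$$\mathbb E_P\varphi\le(1-\delta)\big(\rho-\log(1-\delta)+\log\mathbb E_Qe^{\varphi}\big)+\delta\vartheta\tau\|z_l\|^2/2.$$
The law $Q$ does not depend on $z_l$, so the definition of $\phi$ gives $\mathbb E_{z_l}\mathbb E_Qe^\varphi=1$. By Jensen's inequality, $\log\mathbb E_Qe^\varphi$ has nonpositive mean. Averaging over $L$ and the records, and using (12),
$$\mathbb EX_l\le\frac{\rho+\delta}{\vartheta}+\frac{\vartheta\sigma^2}{2(1-\vartheta\tau)}+\frac{\delta\tau p}2.$$
Consequently,
$$\frac{2\lambda}p\sum_l\mathbb EX_l\le\frac{\lambda^2n^2(\rho+\delta)}{p^2}+\frac{2\sigma^2}{1-\vartheta\tau}+\lambda n\delta\tau=\frac{\lambda^2\kappa}4\,p+2\sigma^2+o(p).$$
Here we used $n\delta\tau=O(p^{3/4})$ and $\sigma^2\le2p$. Together with (10) and (11), this proves (8).

For $T=\Sigma$, we have $\partial_{ij}A=-E_{ij}A-AE_{ji}$, and (9) becomes
$$\partial_{ij}\Gamma_{ij}=-\Gamma_{jj}-\frac\iota\tau\big(\Gamma_{ij}^2+\Gamma_{ii}\Gamma_{jj}\big).$$
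Take $V_{ij}=-v_{p+1-j}B_{ij}$ for $i>j$. The bound $\|V\|\le\tau$ follows as before, using final segments. The main term in (10) becomes $\sum_j(p-j)v_{p+1-j}\,\mathbb EB_{jj}$. Steps 2 and 3 are unchanged. $\square$

*Proof of Theorem 3.* The upper bounds follow from Theorems 1 and 2 by letting $\kappa_0\uparrow\kappa$. We prove the lower bounds for $T=\Sigma^{-1}$. For $T=\Sigma$, reverse the indexing of the diagonal.

(i) Take $\lambda=\lambda(\kappa)$ from (3). Let $v_1=1$ and $v_i=\min\{1,p/(\lambda(i-1))\}$ for $i\ge2$. Put $u_i=\min\{\lambda(i-1)/p,1\}$, so that the left side of (8) is $2\sum_iu_i\,\mathbb EB_{ii}$. Using (8) to eliminate $\sigma^2$ from (7),
$$r_p\ge\frac1p\sum_i\mathbb E\big[(1-B_{ii})^2+2u_iB_{ii}\big]-\frac{\lambda^2\kappa}4-\frac{50\lambda}k-o(1).$$
For every real $y$, we have $(1-y)^2+2uy\ge1-(1-u)^2$. Letting $p\to\infty$ and then $k\to\infty$,
$$\liminf_{p\to\infty}r_p\ge1-\int_0^1(1-\lambda x)_+^2\,dx-\frac{\lambda^2\kappa}4.$$
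If $\kappa\ge2/3$, the right side is $\lambda-\lambda^2(\kappa+4/3)/4=1/(\kappa+4/3)$. If $\kappa\le2/3$, it is
$$1-\frac1{3\lambda}-\frac1{6\lambda}=1-\frac12\Big(\frac{3\kappa}2\Big)^{1/3}.$$
In both cases it equals $R(\kappa)$.

(ii) For an affine-equivariant mechanism, the law of $A$ given $L$ is the law of $\widehat T$ on standard Gaussian records. That law is invariant under orthogonal conjugation. So $\mathbb EB=yI$ for a scalar $y$, and $y=O(1)$ by (7). Apply Lemma 3 with $v_i\equiv1$ and $\lambda=2/(1+\kappa)$. The left side of (8) is $\lambda(p-1)y$, and hence
$$r_p\ge(1-y)^2+\lambda y-\frac{\lambda^2\kappa}4-\frac{50\lambda}k-o(1)\ge\lambda-\frac{\lambda^2(1+\kappa)}4-\frac{50\lambda}k-o(1).$$
Letting $p\to\infty$ and then $k\to\infty$ gives $\liminf_{p\to\infty}r_p\ge1/(1+\kappa)$. $\square$
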